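# Dimension-Free Equilibria for Bayesian Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study games between the learner of a linear model and an adversary who transforms the data at a quadratic cost. The learner knows neither the adversary's loss nor which directions of the feature space are cheap to manipulate, and holds a prior over both. For bounded data and smooth convex losses, we show that every such game has an $\varepsilon$-equilibrium in a Krylov space of depth $\tilde O(\varepsilon^{-3})$, whatever the dimension and the number of types. No uniqueness, monotonicity, or contraction condition is required. It follows that approximate equilibria exist in infinite-dimensional feature spaces, can be learned from $\tilde O(\varepsilon^{-5})$ examples, and admit an efficient polynomial-time approximation scheme. By contrast, the exact equilibria of the empirical game may all fail to generalize, and reaching inverse-polynomial accuracy is PPAD-hard.

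## 1. Introduction

A model that filters messages or prices risks gives the people it evaluates a reason to change their data. The learner then faces an opponent whose interests differ from its own without being exactly opposite. It is natural to ask for a model that is still optimal after this opponent has responded to it.

Brückner et al. (2012) formalize this request as a Nash equilibrium of a *prediction game*, in which the adversary pays a quadratic cost for moving an instance. Großhans et al. (2013) make the adversary's costs private and equip the learner with a prior. Guo et al. (2021) extend the resulting *Bayesian game* from squared to smooth convex losses. The uniqueness and convergence guarantees of these papers rest on monotonicity, which is typically enforced by strong regularization. All three solve the game that a training sample defines. Großhans et al. explicitly set aside the question of what this solution says about the game played at application time.

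Beyond monotone games, the known results are discouraging. The equilibrium models are the *performatively stable* points of Perdomo et al. (2020). For general responses, finding one is PPAD-hard even at constant accuracy (Anagnostides et al., 2026a). On a Euclidean ball, affine variational inequalities can be solved in polynomial time, but quadratic ones are PPAD-hard at inverse-polynomial accuracy (Anagnostides et al., 2026b). In infinite dimension, a Lipschitz self-map of the ball need not even have approximate fixed points (Benyamini & Sternfeld, 1983). Farina & Perdomo (2026) avoid such obstacles with stable *mixtures*, in which no single model needs to be an optimal response.

Finite games suggest that a logarithmic dependence on the dimension is the best one can hope for. Bimatrix games with $m$ actions have approximate equilibria of support $O(\log m)$, which can be found in quasi-polynomial time (Lipton et al., 2003). The support bound is tight (Feder et al., 2007), and so is the running time under the exponential time hypothesis for PPAD (Rubinstein, 2016).

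Here, we show that the dimension can be removed altogether from Bayesian prediction games. We allow each type of adversary its own private cost operator; matrix-valued and unknown costs have been studied by Shavit et al. (2020) and Rosenfeld & Rosenfeld (2024). Our main result is that some $\varepsilon$-equilibrium is a linear combination of instances to which at most $\tilde O(\varepsilon^{-3})$ cost operators have been applied. When all operators are multiples of the identity, this is the familiar representer property (Schölkopf et al., 2001). For a single quadratic objective, depth bounds are known from the trust-region problem (Carmon & Duchi, 2018). Our games have arbitrarily many non-commuting operators and no objective to minimize.

The proof counts equilibria modulo two. It borrows the locality of functions of band matrices from Demko et al. (1984), the passage from self-adjoint to unitary operators from index theory (Atiyah & Singer, 1969), and purification by sampling from the theory of large games (Azrieli & Shmaya, 2013).

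The paper proceeds as follows. Section 2 describes the players and Section 3 defines equilibria. Section 4 proves the main result. Section 5 derives the generalization bound and the algorithm. Section 6 gives two lower bounds, and Section 7 concludes.

## 2. Players and Cost Functions

Instances lie in a separable real Hilbert space $\mathcal H$ of dimension $m\le\infty$. The *learner* chooses a weight vector from the unit ball $\mathcal W$ of $\mathcal H$.

The *data generator* has a type $\xi=(x,A,\ell_l,\ell_d)$, drawn from a prior $q$. A type consists of an instance with $\|x\|\le1$, a self-adjoint operator with $0\preceq A\preceq I$, and convex losses $\ell_l,\ell_d:\mathbb R\to\mathbb R$ for the two players. Labels and instance weights are part of the losses. Both losses have $L$-Lipschitz derivatives and satisfy $|\ell(0)|,|\ell'(0)|\le L$.

The data generator moves its instance to $\bar x=x+A^{1/2}d$ and incurs the cost

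$$\theta_d(w,d,\xi)=\ell_d(\langle w,\bar x\rangle)+\tfrac12\|d\|^2 .$$

Thus $A$ describes which directions this type can change cheaply. A strategy $\phi$ assigns a transformed instance to each type. For $0\le\lambda\le L$, the learner's cost is

$$\theta_l(w,\phi)=\mathbb E_q\,\ell_l(\langle w,\phi(\xi)\rangle)+\tfrac\lambda2\|w\|^2 .$$

Squared losses and $A=I$ give the game of Großhans et al. (2013) with bounded data and costs. Logistic losses are also covered. If $\lambda>0$ and $\ell_l\ge0$, every unconstrained optimal response of the learner satisfies $\lambda\|w\|^2\le2L$. The restriction to a ball then loses nothing, after a rescaling that changes only $L$.

Throughout, $C$ and $c$ denote positive constants that depend only on $L$ and may change from line to line. The notation $\tilde O$ also hides powers of $\log(2/\varepsilon)$.

## 3. Bayesian Prediction Game

The data generator knows its type, whereas the learner knows only the prior or a sample from it. For $s\in[-1,1]$ and $t\in[0,1]$, let $u$ be the solution of $u+t\,\ell_d'(u)=s$, and define

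$$\beta_\xi(s,t)=\ell_l'(u),\qquad \alpha_\xi(s,t)=-\ell_l'(u)\,\ell_d'(u).$$

**Lemma 1 (Optimal Response of the Data Generator).** *The optimal response to $w$ is $\phi^*[w](\xi)=x-\ell_d'(u)Aw$, with $u$ evaluated at $s=\langle x,w\rangle$ and $t=\langle w,Aw\rangle$. The functions $\alpha_\xi$ and $\beta_\xi$ are bounded by $C$ and are $C$-Lipschitz.*

*Proof.* The cost $\theta_d$ is strongly convex in $d$, with first-order condition $d=-\ell_d'(\langle w,\bar x\rangle)A^{1/2}w$. This gives the formula. The function $u\mapsto u+t\ell_d'(u)$ has slope at least one. Hence $u$ is unique, $|u|\le1+L$, and $u$ is $C$-Lipschitz in $(s,t)$. □

**Definition 1 (Approximate Bayesian Equilibrium).** *A vector $w\in\mathcal W$ is an $\varepsilon$-equilibrium if*

$$\operatorname{gap}(w):=\theta_l(w,\phi^*[w])-\min_{v\in\mathcal W}\theta_l(v,\phi^*[w])\le\varepsilon .$$

Both strategies are pure, and every type responds exactly optimally. The gradient of $\theta_l(\cdot,\phi^*[w])$ at $w$ is

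$$F(w)=\lambda w+\mathbb E_q f_\xi(w),\qquad f_\xi(w)=\beta_\xi\,x+\alpha_\xi\,Aw, \tag{1}$$

with coefficients evaluated at $(\langle x,w\rangle,\langle w,Aw\rangle)$. We call

$$\Gamma(w)=\max_{v\in\mathcal W}\langle F(w),w-v\rangle=\langle F(w),w\rangle+\|F(w)\|$$

the *residual*. Changing $F(w)$ by a vector of norm $\eta$ changes the residual by at most $2\eta$.

**Lemma 2 (Residual).** *For all $w\in\mathcal W$, $\;c\,\Gamma(w)^2\le\operatorname{gap}(w)\le\Gamma(w)$.*

*Proof.* The upper bound follows from convexity. The learner's cost has a $C$-Lipschitz gradient, so moving a fraction $\tau$ of the way to the maximizing $v$ saves at least $\tau\Gamma-C\tau^2$. Since $\Gamma\le C$, we may take $\tau=c\Gamma$. □

Exact equilibria need not exist when $m=\infty$. Take $\mathcal H=L^2[0,1]$, $\lambda=0$, and a single type with $\ell_l(u)=\ell_d(u)=-u$, $(Aw)(t)=tw(t)$, and $x(t)=(1-t)/2$. An equilibrium would solve $(\mu-A)w=x$ with $\mu\ge0$ and $\mu(1-\|w\|)=0$. This equation is solvable only for $\mu\ge1$, and then $\|w\|\le1/2$.

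## 4. Existence of Shallow Equilibrium Points

In this section, $q$ is supported on finitely many types $\xi_1,\dots,\xi_n$.

**Definition 2 (Krylov Spaces).** *Let $\mathcal K_0=\operatorname{span}\{x_1,\dots,x_n\}$ and $\mathcal K_{j+1}=\mathcal K_j+\sum_iA_i\mathcal K_j$. We call $j$ the depth.*

We will find an approximate equilibrium at a depth that depends on neither $m$ nor $n$. With its coefficients frozen, the equilibrium condition is a linear equation $Mw+b=0$. We mark off many windows of consecutive depths and distinguish two cases.

If every window contains an approximate null vector of $M$, then a random combination of these vectors can raise the norm of $w$ with a predictable effect on the coefficients. We use this freedom to push such solutions out of the ball.

Otherwise, $w$ almost vanishes in the middle of some window, and reversing the sign of its deeper part gives another approximate solution. We construct a surrogate system in which this symmetry is exact. Its deep solutions come in pairs while its degree is odd, so a shallow solution must exist.

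**Setup.** Let $0<\delta\le c$ be small. Let $r$ be the least integer with $(1+\delta)^r\ge2\delta^{-9}$, and put

$$N=\lceil\delta^{-2}\rceil,\qquad h=2r+1,\qquad j_k=3kh\quad(1\le k\le N),\qquad T=(3N+1)h .$$

Then $T=O(\delta^{-3}\log(1/\delta))$.

After multiplying $F$ by a positive constant, we may assume $\lambda+|\alpha_\xi|\le1/8$ and $|\beta_\xi|\le1/8$. Extend $\alpha_\xi$ and $\beta_\xi$ to $\mathbb R^2$ by nearest-point projection and mollify them. This makes them smooth, preserves their bounds and Lipschitz constants, and can be done so that $F$ changes by at most $\delta$.

If $\mathcal K_{T+1}=\mathcal K_T$, then $w\mapsto\operatorname{proj}_{\mathcal W}(w-F(w))$ maps $\mathcal W\cap\mathcal K_T$ into itself, and a Brouwer fixed point has residual zero. We therefore assume that all *layers* $\mathcal L_0=\mathcal K_0$ and $\mathcal L_j=\mathcal K_j\ominus\mathcal K_{j-1}$, $j\le T+1$, are nonzero.

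We work in the finite-dimensional space $\mathcal E=\mathcal K_{T+1}$ and replace each $A_i$ by its compression to $\mathcal E$. This does not change $F$ on $\mathcal K_T$. Call an operator *tridiagonal* if it is self-adjoint and maps each $\mathcal L_j$ into $\mathcal L_{j-1}\oplus\mathcal L_j\oplus\mathcal L_{j+1}$. Each $A_i$ is tridiagonal, because it is self-adjoint and maps $\mathcal K_j$ into $\mathcal K_{j+1}$.

Let $\mathcal V$ be the vector space of pairs $(M,b)$ with $M$ tridiagonal and $b\in\mathcal L_0$. Let $\Theta\subset\mathcal V$ be defined by $\|M\|\le1$ and $\|b\|\le1$. For $1\le k\le N$ we use the following objects.

- The *window* $\mathcal E_k$ is the sum of the layers with $|j-j_k|\le h$.
- $S_k$ is the compression of $M^2$ to $\mathcal E_k$. The *local gap* $g_k(M)$ is the square root of its least eigenvalue.
- $\Pi_k$ is the orthogonal projection onto $\mathcal L_{j_k-1}\oplus\mathcal L_{j_k}$.
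- The *flip* $\sigma_k$ equals $+1$ on the layers $j<j_k$ and $-1$ on the others.

For tridiagonal $M$, both $[\sigma_k,M]$ and $\sigma_kM\sigma_k-M$ are unchanged when multiplied by $\Pi_k$ on either side.

**The linear equation.** The operator $M$ is in general far from commuting with a flip. We therefore replace it by a reflection that only sees the spectrum near zero. Fix a smooth, odd, nondecreasing function $\vartheta$ with

$$\vartheta(t)=\arctan t\ \text{ on }[0,\delta],\qquad \vartheta(t)=\pi/2\ \text{ on }[2\delta,\infty),\qquad|\vartheta^{(j)}|\le C\delta^{-j}\ \text{ for }j\le3 .$$

Regard the complexification $\mathcal E^{\mathbb C}$ as a real Euclidean space, and define

$$R\zeta=e^{2\mathrm i\vartheta(M)}\,\overline\zeta .$$

This real-linear map is an isometric involution, hence self-adjoint. It anticommutes with multiplication by $\mathrm i$. Let $P$ be the spectral projection of $M$ for the interval $[-2\delta,2\delta]$.

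For $a\in\{\delta,4\delta\}$, let $\chi_a(t)=\operatorname{Ch}_r(1+a^2-t^2)$, where $\operatorname{Ch}_r$ is the Chebyshev polynomial of degree $r$. Since $\operatorname{Ch}_r(y)\ge\frac12(y+\sqrt{y^2-1})^r$ for $y\ge1$,

$$|\chi_a(t)|\le1\ \text{ for }a\le|t|\le1,\qquad\chi_a(t)\ge\delta^{-9}\ \text{ for }|t|\le a/2. \tag{2}$$

Moreover, $|\chi_a|\le\chi_a(0)$ on $[-1,1]$.

**Lemma 3 (Gapped Windows).** *Let $M$ be tridiagonal with $\|M\|\le1$ and $g_k(M)\ge4\delta$. Then $\|\Pi_kP\|\le\delta^9$ and $\|\sigma_kR\sigma_k-R\|\le C\delta^8$.*

*Proof.* Let $e$ lie in the range of $\Pi_k$. The vectors $M^je$ stay in $\mathcal E_k$ for $j\le2r$, so

$$\chi_{4\delta}(M)e=\operatorname{Ch}_r(1+16\delta^2-S_k)\,e .$$

The spectrum of $S_k$ lies in $[16\delta^2,1]$, so this vector has norm at most $\|e\|$. By Equation 2, its norm is at least $\delta^{-9}\|Pe\|$. This proves the first claim.

The function $\psi=1+e^{2\mathrm i\vartheta}$ vanishes outside $[-2\delta,2\delta]$. Write $\psi(t)=\int\hat\psi(\omega)e^{\mathrm i\omega t}\,d\omega$. The bounds on $\vartheta$ give $|\omega\hat\psi(\omega)|\le C\min\{1,(\delta\omega)^{-2}\}$, and hence $\int|\omega\hat\psi|\le C/\delta$. We have

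$$Y:=[\sigma_k,\psi(M)]=\mathrm i\int\hat\psi(\omega)\int_0^\omega e^{\mathrm i\tau M}[\sigma_k,M]\,e^{\mathrm i(\omega-\tau)M}\,d\tau\,d\omega .$$

By the first claim, $[\sigma_k,M]P$ and $P[\sigma_k,M]$ have norm at most $2\delta^9$. Therefore $\|YP\|$ and $\|PY\|$ are at most $C\delta^8$. Also $(I-P)Y(I-P)=0$, because $\psi(M)(I-P)=0$. Thus $\|\sigma_kR\sigma_k-R\|=\|Y\|\le C\delta^8$. □

We now symmetrize at all gapped windows at once. Choose smooth functions $\pi_k(M)\in[0,1/2]$ that equal $0$ when $g_k\le4\delta$ and $1/2$ when $g_k\ge5\delta$. Let $\sigma$ be the random product that contains each $\sigma_k$ independently with probability $\pi_k(M)$. Put $R_\pi=\mathbb E[\sigma R\sigma]$, and let $Q=Q(M)$ be the orthogonal projection onto its negative eigenspaces.

Define the polynomials $p_0=\chi_\delta/\chi_\delta(0)$ and $p_1(t)=(1-p_0(t))/t$. On $[-1,1]$ we have $|p_0|\le1$, and Markov's inequality for polynomials gives $|p_1|\le4r^2\le\delta^{-3}$. Set

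$$\zeta(M,b,w)=w+p_1(M)b-\mathrm i\,p_0(M)b .$$

The last two terms lie in the layers $j\le2r$, so $\zeta(M,b,\sigma_kw)=\sigma_k\zeta(M,b,w)$.

**Lemma 4 (Surrogate Equation).** *Let $(M,b)\in\Theta$ and $w\in\mathcal W\cap\mathcal E$.*

*(a) $Q$ depends smoothly on $M$, and $\mathrm i\ker Q=\operatorname{ran}Q$. In particular, $Q$ has rank $\dim\mathcal E$.*

*(b) If $g_k(M)\ge5\delta$, then $\sigma_k$ commutes with $Q$.*

*(c) If $Q\zeta=0$, then for every tridiagonal $A$ with $\|A\|\le1$,*

$$\|Mw+b\|\le C\delta^2,\qquad\big|\mathbb E\langle\sigma w,A\sigma w\rangle-\langle w,Aw\rangle\big|\le C\delta^2 .$$

*Proof.* Lemma 3 and a telescoping sum give $\|R_\pi-R\|\le CN\delta^8\le C\delta^6$. The eigenvalues of $R_\pi$ are therefore within $C\delta^6$ of $\pm1$, which makes $Q$ smooth. Since $R_\pi$ anticommutes with $\mathrm i$, multiplication by $\mathrm i$ exchanges its positive and negative eigenspaces. This proves (a). If $\pi_k=1/2$, then $\sigma_k\sigma$ and $\sigma$ have the same law, which proves (b).

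For (c), write $\zeta=v-\mathrm ib'$ with $v=w+p_1(M)b$ and $b'=p_0(M)b$. Then $Mv+b'=Mw+b$ and $\|\zeta\|\le C\delta^{-3}$. The assumption $Q\zeta=0$ yields

$$\big\|\sin\vartheta(M)\,v+\cos\vartheta(M)\,b'\big\|=\tfrac12\|R\zeta-\zeta\|\le C\delta^6\|\zeta\|\le C\delta^3. \tag{3}$$

Split each vector into a low and a high part, according to whether the eigenvalues $t$ of $M$ satisfy $|t|\le\delta$. On the low part $\tan\vartheta(t)=t$, so Equation 3 gives $\|(Mv+b')_{\rm lo}\|\le C\delta^3$. On the high part $|\sin\vartheta|\ge\delta/2$, and $\|b'_{\rm hi}\|\le\delta^9$ by Equation 2. Hence $\|v_{\rm hi}\|\le C\delta^2$, and the first bound follows.

If $\pi_k>0$, then Lemma 3 gives

$$\|\Pi_kw\|=\|\Pi_kv\|\le\delta^9\|v_{\rm lo}\|+\|v_{\rm hi}\|\le C\delta^2 .$$

The operator $\sigma A\sigma-A$ is the sum of $\sigma_kA\sigma_k-A$ over the factors of $\sigma$. The second quantity is thus at most $2\sum_{k:\pi_k>0}\|\Pi_kw\|^2\le CN\delta^4\le C\delta^2$. □

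**The coefficients.** Let $\rho_k(M)=e^{-\nu S_k}/\operatorname{tr}e^{-\nu S_k}$ on $\mathcal E_k$, extended by zero, where $\nu=\delta^{-2}\log\dim\mathcal E$. This operator is positive semidefinite, has trace one, and is smooth in $M$. The usual soft-minimum bound gives

$$\operatorname{tr}(M^2\rho_k)\le g_k(M)^2+\delta^2. \tag{4}$$

Choose a smooth $\gamma(M)\in[0,1]$ that equals $1$ when $\max_kg_k\le6\delta$ and $0$ when $\max_kg_k\ge7\delta$. In place of $ww^{\mathsf T}$, we use

$$X(M,w)=\mathbb E\big[(\sigma w)(\sigma w)^{\mathsf T}\big]+\frac{\gamma(M)}N\sum_{k=1}^N\rho_k(M),\qquad\operatorname{tr}X=\|w\|^2+\gamma(M).$$

Let $\mu\in[0,3/4]$ be a smooth function of $\operatorname{tr}X$ that equals $0$ for $\operatorname{tr}X\le1-\delta$ and $3/4$ for $\operatorname{tr}X\ge1$. It acts as the multiplier of the norm constraint. Define

$$G(M,w)=\Big((\lambda+\mu)I+\mathbb E_q[\alpha_\xi A],\ \mathbb E_q[\beta_\xi x]\Big)\in\mathcal V,$$

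with coefficients evaluated at $(\langle x,w\rangle,\operatorname{tr}AX)$. The *surrogate system* on $\mathcal D=\Theta\times(\mathcal W\cap\mathcal E)$ is

$$(M,b)-G(M,w)=0,\qquad Q(M)\,\zeta(M,b,w)=0. \tag{5}$$

Where $g_k(M)\ge5\delta$, we have $G(M,\sigma_kw)=G(M,w)$. By Lemma 4(b), the system is then equivariant under $\sigma_k$.

**Lemma 5 (Parity).** *System 5 has a solution with $w\in\mathcal K_T$ and $\operatorname{tr}X<1$.*

*Proof.* The left-hand sides form a smooth section of the bundle $\mathcal V\oplus\operatorname{ran}Q$, whose rank is $\dim\mathcal D$. The bundle is trivial because $\mathcal D$ is convex. We use the Brouwer degree modulo two. It is additive, is invariant under homotopies without boundary zeros, and counts the zeros when all of them are nondegenerate.

*The degree is odd.* Deform $G$ linearly into the constant $(\frac34I,0)$. Along the deformation, every zero has $\|M\|\le7/8$ and $\|b\|\le1/8$. If also $\|w\|=1$, then $\mu=3/4$ and $M\succeq\frac58I$. This gives $\|Mw+b\|\ge1/2$, contrary to Lemma 4(c). So there are no boundary zeros.

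At the end of the deformation, a zero has $M=\frac34I$ and $b=0$. There $R_\pi\zeta=-\overline\zeta$, and the second equation reads $w=0$. This single zero is nondegenerate, since the Jacobian is block triangular with invertible diagonal blocks.

*Every solution has a gapped window.* Suppose that a solution of System 5 has $\operatorname{tr}X\ge1$. Then $M\succeq\frac58I$, so $\gamma(M)=0$ and $\|w\|=1$, which we have excluded. Hence $\operatorname{tr}X<1$. In particular $\gamma(M)<1$, which implies $\max_kg_k(M)>6\delta$.

*Reduction to countably many zeros.* Decompose $\mathcal E=\mathcal B_0\oplus\dots\oplus\mathcal B_N$ into blocks of consecutive layers, with $\mathcal B_k$ starting at layer $j_k$ for $k\ge1$. Write $w_k$ for the components of $w$. If $w_N=0$, then $w\in\mathcal K_T$. So suppose, for a contradiction, that $w_N\ne0$ at every solution. Consider the perturbed system

$$(M,b)-G(M,w)-y=0,\qquad Q(M)\big(\zeta+Zw\big)=0, \tag{6}$$

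where $y\in\mathcal V$ and $Z$ is a direct sum of real-linear maps $\mathcal B_k\to\mathcal B_k^{\mathbb C}$. It has the same equivariance as System 5. By compactness, for small $(y,Z)$ it has odd degree, and its zeros are interior points with $w_N\ne0$ and $\max_kg_k>6\delta$.

Fix $J\subset\{0,\dots,N\}$ and let $\mathcal B_J=\bigoplus_{k\in J}\mathcal B_k$. The interior points of $\mathcal D$ with $\{k:w_k\ne0\}=J$ form a manifold of dimension $D_J=\dim\mathcal V+\dim\mathcal B_J$. At such a point, the derivative of System 6 with respect to $(y,Z)$ has image $\mathcal V\oplus Q(\mathcal B_J^{\mathbb C})$. By Lemma 4(a), the real subspace $U=\ker Q\cap\mathcal B_J^{\mathbb C}$ satisfies $U\cap\mathrm iU=0$. Hence $\dim U\le\dim\mathcal B_J$, and the image has dimension at least $D_J$.

Locally, we can therefore select $D_J$ scalar equations with independent differentials. The pairs consisting of a perturbation and one of its zeros with support $J$ are thus covered by countably many manifolds, each of the same dimension as the space of perturbations. By Sard's theorem, almost every $(y,Z)$ has a discrete fiber in each of these manifolds, for every $J$. Fix such a small perturbation. System 6 then has countably many zeros.

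*The degree is even.* Choose $a\in(5\delta,6\delta)$ different from every value that any $g_k$ takes at a zero. The sets

$$\Omega_k=\{g_1<a,\ \dots,\ g_{k-1}<a,\ g_k>a,\ w_N\ne0\}\cap\operatorname{int}\mathcal D$$

are open and disjoint, and they cover the zeros. The zeros in each $\Omega_k$ therefore form a compact set.

The flip $\sigma_k$ acts freely on $\Omega_k$, and the bundle and the section are equivariant there. Both descend to the manifold $\Omega_k/\sigma_k$. A compactly supported perturbation on this quotient makes all zeros nondegenerate, and each of them lifts to exactly two zeros. So the degree on every $\Omega_k$ is even. By additivity the total degree is even, a contradiction. □

It remains to replace $X$ by an actual weight vector.

**Theorem 1 (Shallow Equilibria).** *For every $\varepsilon\in(0,1)$ there is a depth $T(\varepsilon)\le C\varepsilon^{-3}\log(2/\varepsilon)$ with the following property. For every finitely supported prior, some $w\in\mathcal W\cap\mathcal K_{T(\varepsilon)}$ satisfies $\Gamma(w)\le\varepsilon$, and hence is an $\varepsilon$-equilibrium.*

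*Proof.* Take $(M,b,w)$ from Lemma 5. Independently for each $k$, draw a vector from an orthonormal eigenbasis of $\rho_k$ with probability equal to its eigenvalue, and give it a uniformly random sign. Call the result $v_k$, and put

$$w'=w+\sqrt{\gamma/N}\sum_kv_k\ \in\mathcal K_T .$$

The windows are orthogonal to $\mathcal L_0$, so $\langle x_i,w'\rangle=\langle x_i,w\rangle$. If $\gamma>0$, then all $g_k<7\delta$. Equation 4 therefore gives $\mathbb E\|M(w'-w)\|^2\le50\delta^2$.

Let $A$ be tridiagonal with $\|A\|\le1$. Distinct windows are not adjacent, so $\langle v_k,Av_{k'}\rangle=0$ for $k\ne k'$. Consequently,

$$\langle w',Aw'\rangle=\langle w,Aw\rangle+\sum_k\Big(2\sqrt{\gamma/N}\,\langle Aw,v_k\rangle+\frac\gamma N\langle v_k,Av_k\rangle\Big).$$

The summands are independent and the windows are orthogonal, so the variance is at most $4\|Aw\|^2/N+1/N\le5\delta^2$. By Lemma 4(c), the mean is within $C\delta^2$ of $\operatorname{tr}AX$.

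Apply this to $I$ and to each $A_i$, and average over $q$. Some realization then satisfies

$$\|Mw'+b\|+\big|\|w'\|^2-\operatorname{tr}X\big|+\mathbb E_q\big|\langle w',Aw'\rangle-\operatorname{tr}AX\big|\le C\delta .$$

Since $\operatorname{tr}X<1$, the vector $w^*=w'/\max\{1,\|w'\|\}$ is within $C\delta$ of $w'$. From $(M,b)=G(M,w)$ and the Lipschitz continuity of the coefficients, we obtain $\|F(w^*)+\mu w^*\|\le C\delta$. If $\mu>0$, then $\operatorname{tr}X>1-\delta$ and so $1-\|w^*\|\le C\delta$. In either case,

$$\Gamma(w^*)\le\mu\|w^*\|(1-\|w^*\|)+C\delta\le C\delta .$$

Taking $\delta=c\varepsilon$ completes the proof. □

## 5. Finding an Approximate Bayesian Equilibrium

We now let $q$ be arbitrary. The learner has $n$ independent types from $q$, whose private parameters may be observed or simulated from the learner's prior. The empirical distribution defines $\hat F$, $\hat\Gamma$, and $\hat{\mathcal K}_T$.

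The space $\hat{\mathcal K}_T$ depends on the sample, and its dimension can far exceed $n$. However, only the logarithm of this dimension matters. We pool the sample with a ghost sample, as is common for data-dependent hypothesis classes (Cannon et al., 2002).

**Lemma 6 (Deviation on Krylov Spaces).** *For $T\ge1$,*

$$\mathbb E\sup_{w\in\mathcal W\cap\hat{\mathcal K}_T}\|F(w)-\hat F(w)\|\le C\sqrt{T\log(2n)/n}.$$

*Proof.* Let $\hat F'$ be the field of an independent second sample. Let $\mathcal K$ be the Krylov space of depth $T+1$ of the pooled sample. Its dimension $D$ is at most $(2n)^{T+3}$, and it contains $\hat F'(w)-\hat F(w)$ for $w\in\mathcal W\cap\hat{\mathcal K}_T$. By Jensen's inequality, the left-hand side is at most

$$\mathbb E\sup_{v,w\in\mathcal W\cap\mathcal K}\langle v,\hat F'(w)-\hat F(w)\rangle\le\frac2n\,\mathbb E\sup_{v,w\in\mathcal W\cap\mathcal K}\sum_ie_i\langle v,f_{\xi_i}(w)\rangle ,$$

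where the $e_i$ are independent uniform signs. The symmetrization is valid because exchanging types between the two samples leaves $\mathcal K$ unchanged.

Condition on both samples. By Equation 1, $\langle v,f_{\xi_i}(w)\rangle$ is a $C$-Lipschitz function $\psi_i$ of the vector

$$\varphi_i=\big(\langle x_i,w\rangle,\ \langle x_i,v\rangle,\ \langle w,A_iw\rangle,\ \langle v,A_iw\rangle\big).$$

For such functions, the contraction inequality of Maurer (2016) states that

$$\mathbb E\sup\sum_ie_i\psi_i(\varphi_i)\le\sqrt2\,C\;\mathbb E\sup\sum_{i,j}e_{ij}\varphi_{ij}.$$

The first two coordinates each contribute at most $\mathbb E\|\sum_ie_ix_i\|\le\sqrt n$. The last two each contribute at most $\mathbb E\|\sum_ie_iA_i^{\mathcal K}\|$, where $A_i^{\mathcal K}$ is the compression to $\mathcal K$. For symmetric $D\times D$ matrices of norm at most one, this expectation is at most $\sqrt{2n\log(2D)}$ (Tropp, 2015, Theorem 4.1.1). □

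**Theorem 2 (Generalization and Existence).** *Let $\varepsilon\in(0,1)$, $T=T(\varepsilon/8)$, and $n\ge C\varepsilon^{-5}\log^2(2/\varepsilon)$. For every sample, some $w\in\mathcal W\cap\hat{\mathcal K}_T$ has $\hat\Gamma(w)\le\varepsilon/8$. With probability at least $0.9$, every $w\in\mathcal W\cap\hat{\mathcal K}_T$ with $\hat\Gamma(w)\le\varepsilon/2$ is an $\varepsilon$-equilibrium for $q$.*

*In particular, every game of Section 2 has an $\varepsilon$-equilibrium for every $\varepsilon>0$, even when $m=\infty$.*

*Proof.* The first claim is Theorem 1. By Lemma 6 and Markov's inequality, with probability at least $0.9$ we have $\|F-\hat F\|\le\varepsilon/4$ on $\mathcal W\cap\hat{\mathcal K}_T$. On this event, $\operatorname{gap}\le\Gamma\le\hat\Gamma+\varepsilon/2$ on that set. □

The remaining search has a size that depends only on $\varepsilon$ and $L$. Algorithm 1 carries it out by enumerating the arguments of the coefficients.

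**Algorithm 1** Approximate Bayesian Equilibrium by Krylov Search

1. Draw $n=\tilde O(\varepsilon^{-5})$ types, with $n$ and $T$ as in Theorem 2.
2. Compute orthonormal bases of $\hat{\mathcal K}_T$ and $\hat{\mathcal K}_{T+1}$. Express each $x_i$, and each $A_i$ restricted to $\hat{\mathcal K}_T$, in these bases.
3. For each point $(s_i,t_i)_{i\le n}$ of a grid of mesh $\eta=c\varepsilon$ in $([-1,1]\times[0,1])^n$, let $F_0$ be the affine field obtained from $\hat F$ by freezing the coefficients at $(s_i,t_i)$. Search for $w\in\mathcal W\cap\hat{\mathcal K}_T$ such that, for all $i$,
$$|\langle x_i,w\rangle-s_i|\le\eta,\qquad|\langle w,A_iw\rangle-t_i|\le\eta,\qquad\langle F_0(w),w\rangle+\|F_0(w)\|\le\varepsilon/4 .$$
4. Return the first solution, rounded to accuracy $\eta$ within $\mathcal W\cap\hat{\mathcal K}_T$.

We count real arithmetic operations and evaluations of the loss derivatives.

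**Theorem 3 (Approximation Scheme).** *Algorithm 1 returns an $\varepsilon$-equilibrium with probability at least $0.9$. It uses $2^{\tilde O(\varepsilon^{-3})}$ operator–vector products and vector operations in $\mathcal H$, and $2^{\tilde O(\varepsilon^{-8})}$ further operations. For explicit $m\times m$ matrices, its total cost is at most $2^{\tilde O(\varepsilon^{-8})}m^2$.*

*Proof.* The frozen coefficients can be computed to accuracy $\eta$ by bisection. For small $c$, the first two constraints of Step 3 ensure that the residual of $F_0$ is within $\varepsilon/8$ of $\hat\Gamma$. By Theorem 2, the constraints are therefore feasible for some grid point. Every solution has $\hat\Gamma\le3\varepsilon/8$, and $\hat\Gamma\le\varepsilon/2$ after rounding. Theorem 2 now gives correctness.

The cost of Step 2 is polynomial in $D=(2n)^{T+3}=2^{\tilde O(\varepsilon^{-3})}$. In Step 3, introduce a variable for $\|F_0(w)\|$ and a squared slack variable for each inequality. This leaves $O(n)$ quadratic equations in $O(D)$ variables. Grigoriev & Pasechnik (2005) show that for $k$ quadratic equations in $d$ variables, a point in each connected component of the real solution set can be computed, in algebraic representation, with $d^{O(k)}$ operations. There are $(C/\varepsilon)^{2n}$ grid points, so the total is $2^{O(nT\log n)}=2^{\tilde O(\varepsilon^{-8})}$. □

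Without Theorem 1, one would have to apply the same two arguments to all of $\mathbb R^m$. They would then require $O(\varepsilon^{-2}\log m)$ examples and quasi-polynomial time, as for bimatrix games, and would give nothing for $m=\infty$.

## 6. Lower Bounds

Algorithm 1 does not solve the empirical game exactly, and its cost is not polynomial in $1/\varepsilon$. We show that both features are necessary, already for the squared losses $\ell_l(u)=\frac12(u-y)^2$ and $\ell_d(u)=\frac12(u-z)^2$ with $\lambda=0$. For these losses,

$$f_\xi(w)=(u-y)\big(x+(z-u)Aw\big),\qquad u=\frac{\langle x,w\rangle+z\langle w,Aw\rangle}{1+\langle w,Aw\rangle}. \tag{7}$$

The first result adapts the unseen-coordinate example of Shalev-Shwartz et al. (2010).

**Theorem 4 (Overfitting of Exact Equilibria).** *Let $n\ge4$ and $4^n\le m<\infty$. There is a prior for which, with probability at least $0.9$, every exact equilibrium of the empirical game has $\Gamma\ge1/8$, and hence a gap of at least $c$.*

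*Proof.* Let $z=1$. With probability $1/2$, take $x=0$, $y=-1$, and a diagonal $A$ with independent uniform entries in $\{0,1\}$. Otherwise take $x=(1/m,\dots,1/m)$, $y=1$, and $A=0$.

With probability at least $1-2^{-n}-(1-2^{-n})^m\ge0.9$, the sample contains a type of the second kind, and all sampled operators vanish on some coordinate $j$. Then $\hat F_j<0$ on all of $\mathcal W$, so every empirical equilibrium has $\|w\|=1$.

Types of the first kind have $\alpha_\xi=1-u^2\ge3/4$. Every unit vector therefore satisfies $\Gamma(w)\ge\langle F(w),w\rangle\ge3/16-m^{-1/2}\ge1/8$. □

The second result uses Theorem 1.3 of Anagnostides et al. (2026b). It states that, for some $a>0$, the following problem is PPAD-hard: given an explicit 1-Lipschitz polynomial field $H$ of degree two on the unit ball of $\mathbb R^d$, find a point with residual at most $d^{-a}$.

**Theorem 5 (Hardness of High Accuracy).** *For some $a'>0$, finding an $m^{-a'}$-equilibrium of a game with squared losses and polynomially many types is PPAD-hard.*

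*Proof.* We may assume $\|H(0)\|\le3$. Otherwise $v\mapsto-H(v)/\|H(v)\|$ is a $\frac12$-contraction whose fixed point solves the problem. The homogeneous parts $H_0,H_1,H_2$ of $H$ are then bounded by a constant.

We first make the linear part symmetric. Write $w=(w_0,\frac45v)\in\mathbb R^{d+1}$ and set

$$\tilde H(w)=\Big(K\big(w_0-\tfrac35\big),\ H_0+\tfrac53w_0H_1(v)+H_2(v)\Big).$$

Suppose that $w$ has residual $\eta\le1$ for $\tilde H$. Testing against the points $(\frac35,\frac45v')$ with $\|v'\|\le1$ shows that $|w_0-\frac35|=O(K^{-1/2})$. It follows that $\|v\|\le1+O(K^{-1/2})$, and that the projection of $v$ onto the ball has residual $O(\eta+K^{-1/2})$ for $H$. We choose $K$ polynomially large.

Next, we realize $\tilde H$ by a game. Let $e$ be a coordinate vector, $0\preceq S\preceq I$, $y=\pm1$, and $\kappa>0$ small. Up to $O(\kappa^3)$, Equation 7 gives the following fields.

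| $(x,A,z)$ | $f_\xi(w)$ |
|---|---|
| $(\kappa^2e,\,0,\,0)$ | $-y\kappa^2e$ |
| $(0,\,\kappa^2S,\,1)$ | $-y\kappa^2Sw$ |
| $(\kappa e,\,\kappa S,\,0)$ | $-y\kappa e+\kappa^2\langle e,w\rangle e+y\kappa^2\langle e,w\rangle Sw$ |

Add to the third row its copy with $S=0$ and the opposite label, and cancel the term $2\kappa^2\langle e,w\rangle e$ with the second row. Nonnegative combinations of types thus yield $\kappa^2$ times each of $\pm e$, $\pm Sw$, and $\pm\langle e,w\rangle Sw$. By taking differences, we may use any symmetric $S$. With $S_{jk}=e_je_k^{\mathsf T}+e_ke_j^{\mathsf T}$,

$$2w_iw_je_k=w_iS_{jk}w+w_jS_{ik}w-w_kS_{ij}w ,$$

so every term of $\tilde H$ is obtained.

The number of types and their total weight $W$ are polynomial in $d$. Normalizing the weights gives a prior with $F=(\kappa^2/W)(\tilde H+O(W\kappa))$. A sufficiently small inverse-polynomial $\kappa$ and Lemma 2 complete the reduction. □

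## 7. Conclusion

Earlier guarantees for prediction games concerned the empirical game and relied on monotonicity (Brückner et al., 2012; Großhans et al., 2013; Guo et al., 2021). We have shown that quadratic transformation costs, even private and non-commuting ones, force an approximate equilibrium to appear at bounded Krylov depth. Such an equilibrium of the true game can be learned from a sample, and computed with a number of operator–vector products, that do not depend on the dimension. Solving the empirical game exactly can forfeit this guarantee, and a fully polynomial scheme would put PPAD in polynomial time.

We do not know whether the sample bound can be lowered from $\tilde O(\varepsilon^{-5})$ to $O(\varepsilon^{-2})$, and the dependence of Algorithm 1 on $\varepsilon$ is far from practical. The proof also uses that the frozen operator is self-adjoint, which leaves models with several outputs open.
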